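# A Sharp Threshold for Exact SHAP Intervals under Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SHAP score is computed with respect to a distribution on the entities, which is known only approximately. When each of the $n$ feature probabilities is confined to an interval, the possible scores of a feature form its SHAP interval. Computing it is NP-hard already for decision trees, and the general exact method inspects $2^n$ distributions. In this paper we determine when this hardness is typical. The classifier is arbitrary, the probability intervals have width about $n^{-\gamma}$, and only their position is random. For $\gamma>1$ we give a randomized polynomial-time algorithm that finds and verifies the exact SHAP interval on almost all regions, for every class of classifiers with tractable SHAP scores. For $0<\gamma<1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds the extremal distributions on even an inverse-polynomial fraction of the regions, already for ordered binary decision diagrams. Robustness has the same threshold: for $\gamma>1$, two given features keep their order throughout almost every region, however close their scores are. For regions estimated from data, the threshold lies at $n^2$ samples.

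## 1 Introduction

The SHAP score [13] explains a classification by dividing it among the feature values of the classified entity. Its definition involves a probability distribution, which in practice comes from a finite sample. Cifuentes et al. [7] proposed to account for the resulting error by letting the distribution range over a hyperrectangle of product distributions, called the *uncertainty region*. The score is then a multilinear polynomial on this region, and its range is the *SHAP interval*. Such ranges tell us whether the sign of a score, or the order of two features, can be trusted.

Their complexity results are negative. Finding the endpoints is NP-hard for decision trees, although a single score is easy to compute for these models. Their exact algorithm evaluates the polynomial at all $2^n$ vertices of the region. They also leave open how scores and rankings respond to a local perturbation of the distribution.

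A worst-case reduction chooses the classifier and the region together. A region obtained from data is narrow, and its position is not tuned to the classifier. The following example suggests why this may matter.

**Example 1.** The running example of [7] accepts an entity over $\{x,y,z\}$ when at most one feature equals 1. At the null entity, the score of $z$ is
$$\frac{p_z}{6}\Big(\frac94-4\big(p_x-\tfrac34\big)\big(p_y-\tfrac34\big)\Big).$$
Place a cube of side $2\delta$ at random inside $[0,1]^3$. The score stops being monotone in each variable as soon as the interval for $p_x$ *or* the one for $p_y$ surrounds $3/4$. This has probability of order $\delta$. A second locally maximal vertex appears only when *both* intervals surround $3/4$, which has probability of order $\delta^2$. Thus local search remains reliable on most of the regions where monotonicity fails.

With $n$ features, the polynomial may have degree $n$ and exponentially many terms of very different sizes. Nevertheless, we show that its behavior on a randomly placed region is controlled by the product $n\delta$. When $n\delta$ is polynomially small, steepest ascent finds the global maximum quickly, and optimality can be verified. When $n\delta$ is polynomially large, a fixed classifier can encode an NP-hard instance in almost every region.

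**Related work.** Single SHAP scores under product distributions are tractable for deterministic and decomposable circuits [3, 18]. These include decision trees and ordered binary decision diagrams (OBDDs). Zhu et al. [19] compute interval-valued scores for trees with uncertain leaf values. In their setting the distribution is fixed, and the score is linear in the uncertain quantities.

The closest positive result we know is due to Lakeyev and Kreinovich [11]. For a given polynomial and almost every center, sufficiently narrow boxes are easy, because the polynomial is monotone on them. We obtain a width that is uniform over all multilinear polynomials, does not require monotonicity, and has the optimal exponent. Without genericity, narrow boxes remain hard [10].

Our model is a form of smoothed analysis [15]. Kalai and Teng [9] introduced randomly perturbed product distributions in learning theory, and our Lemma 9 is a moment version of their continuous Schwartz–Zippel lemma. Theorem 3 is related to volume bounds for Euclidean tubes around algebraic sets [4], which carry a factor of dimension times degree.

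Several techniques are borrowed. Counting the instances for which a given point is optimal is familiar from sign-invariant analyses of the simplex method [1] and from Ta-Shma's proof of the isolation lemma [16]. Our verification step uses heavy-tailed rescaling, as in precision sampling [2]. Products of complex intervals [5] and optimization over the torus [17] are known sources of worst-case hardness.

**Our contributions.**

1. We give a polynomial-time algorithm for the exact range of any multilinear polynomial, accessed only through evaluations, on almost every box of width $n^{-\gamma}$ with $\gamma>1$. It solves all five decision problems of [7] whenever single scores are tractable.
2. We prove that the exponent is optimal for SHAP polynomials of OBDDs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. We bound the probability that a sign or a pairwise ranking changes within the region. The bound holds for every classifier and assumes no gap between scores. For signs, its leading constant is optimal.
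4. We show that, for confidence regions built from data, both transitions occur at $n^2$ samples.

**Organization.** Section 2 fixes notation and Section 3 defines random uncertainty regions. Section 4 contains the results, and Section 5 discusses their scope. The longer proofs are given in full in the Appendix.

## 2 Preliminaries

We identify the features with $[n]=\{1,\dots,n\}$. An *entity* is an element of $\{0,1\}^n$, and a *classifier* is a map $M:\{0,1\}^n\to\{0,1\}$. A point $p\in[0,1]^n$ defines the product distribution in which feature $i$ equals 1 with probability $p_i$. Let $\phi_{M,e}(S)$ be the expectation of $M$ when the features in $S$ are fixed as in $e$ and the others are drawn according to $p$.

**Definition 1 (SHAP polynomial [7]).** For a classifier $M$, an entity $e$ and a feature $x$,
$$\mathit{Shap}_{M,e,x}(p)=\sum_{S\subseteq[n]\setminus\{x\}}\frac{|S|!\,(n-1-|S|)!}{n!}\big(\phi_{M,e}(S\cup\{x\})-\phi_{M,e}(S)\big).$$

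This polynomial is *multilinear*, that is, affine in each variable. A multilinear polynomial $g$ attains its extrema over a hyperrectangle at vertices. We write $\partial_Tg$ for its mixed derivative in the variables of $T\subseteq[n]$, which does not depend on those variables. We also write $u^T=\prod_{i\in T}u_i$.

Our lower bounds use the following construction. Let $D$ be a $\{-1,0,1\}$-valued function of the features other than $x$. Let $M$ accept when $x=0$ and $D=1$, or when $x=1$ and $D=-1$. For the null entity $e$,
$$\mathit{Shap}_{M,e,x}(p)=p_x\int_0^1\mathbb E_{sp}[D]\,ds,\tag{1}$$
where $\mathbb E_{sp}$ refers to the product distribution with parameters $sp_i$. Indeed, the weight of $S$ in Definition 1 is $\int_0^1(1-s)^{|S|}s^{n-1-|S|}ds$. The corresponding difference is $p_x$ times the expectation of $D$ with the features in $S$ set to 0.

## 3 SHAP over Random Uncertainty Regions

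**Definition 2 (random region).** A probability density is *$\rho$-smooth* if it vanishes outside $[0,1]$ and its total variation on $\mathbb R$ is at most $2\rho$. Let $c_1,\dots,c_n$ be independent, with $\rho$-smooth densities $f_1,\dots,f_n$. A *$(\rho,\delta)$-region* is
$$\mathcal I=B(c)\cap[0,1]^n,\qquad\text{where } B(c)=\prod_{i=1}^n[c_i-\delta,c_i+\delta].$$
The region is *uniform* if every $c_i$ is uniform on $[0,1]$, in which case $\rho=1$. Throughout, $\eta=2\rho\delta$.

A $\rho$-smooth density is bounded by $\rho$. Conversely, every unimodal density on $[0,1]$ bounded by $\rho$ is $\rho$-smooth. An adversary may therefore choose the classifier, the entity, and the position of each $c_i$ up to a window of length $1/\rho$. When a random region is given to an algorithm, $\delta$ is rational and $c$ is rounded to $\lceil 2n+4\log_2(1/\delta)\rceil$ binary digits.

> **Problem:** SHAP-INTERVAL
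>
> **Input:** A classifier $M$, an entity $e$, a feature $x$ and a hyperrectangle $\mathcal I$.
>
> **Output:** The minimum and maximum of $\mathit{Shap}_{M,e,x}$ on $\mathcal I$, with points attaining them.

SHAP intervals are meant to be safe, so an algorithm should notice when it fails. We call a randomized algorithm *errorless* if it may answer "unknown" but, on **every** input, gives a wrong answer with probability at most $2^{-n}$ over its own coins.

Definition 2 covers confidence regions. Suppose that we draw $m$ entities from an unknown product distribution $p^*$, and that feature $i$ equals 1 in $m_i$ of them. Define the *sampled center* by $c_i=(m_i+U_i)/(m+1)$, where the $U_i$ are independent and uniform on $[0,1]$. It differs from the empirical frequency by less than $1/m$.

**Proposition 1.** *If the $p_i^*$ are independent with $\rho$-smooth densities, then so are the coordinates of the sampled center. If $p^*$ is uniform, then so is the sampled center.*

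*Proof.* Independence is clear. Let $f$ be the density of $p_i^*$, and let $V_0<\dots<V_m$ be the order statistics of $m+1$ uniform points. On $[\frac j{m+1},\frac{j+1}{m+1})$, the density of $c_i$ equals
$$(m+1)\binom mj\int_0^1 t^j(1-t)^{m-j}f(t)\,dt=\mathbb E f(V_j).$$
Its total variation is at most $\mathbb E\big[f(V_0)+\sum_{j<m}|f(V_{j+1})-f(V_j)|+f(V_m)\big]\le2\rho$. For uniform $f$, the displayed value is 1. ∎

## 4 Complexity Results

### 4.1 Multilinear polynomials on random boxes

Let $g$ be multilinear. A vertex $y$ of $B(c)$ is a *peak* if, for every $i$, the coordinate $y_i$ is the upper endpoint when $\partial_ig(y)>0$ and the lower endpoint otherwise. Among the maximizing vertices, one with the fewest upper endpoints is a peak.

The basic observation is that each point of $\mathbb R^n$ is a peak of exactly one translate of the box. Let $\mu_i$ be the measure with density $\max\{f_i(t-\delta),f_i(t+\delta)\}$. This density is at most $\rho$, and
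$$\mu_i(\mathbb R)=1+\tfrac12\int|f_i(t-\delta)-f_i(t+\delta)|\,dt\le1+\eta.$$
Put $\mu_T=\prod_{i\in T}\mu_i$ and $\mu=\mu_{[n]}$. These measures do not depend on $g$.

**Proposition 2.** *For every measurable $A\subseteq\mathbb R^n$, the expected number of peaks of $B(c)$ that lie in $A$ is at most $\mu(A)$.*

*Proof.* Let $\sigma_i(y)=1$ if $\partial_ig(y)>0$, and $\sigma_i(y)=-1$ otherwise. For $\sigma\in\{\pm1\}^n$, the vertex $y=c+\delta\sigma$ is a peak exactly when $\sigma=\sigma(y)$. Changing variables from $c$ to $y$ and summing over $\sigma$, the expectation equals
$$\int_A\prod_i f_i\big(y_i-\delta\sigma_i(y)\big)\,dy\le\mu(A).\qquad∎$$

We obtain an analogue of the Schwartz–Zippel lemma [14] in which a whole box takes the place of a point.

**Theorem 3.** *A nonzero multilinear polynomial has a zero in $B(c)$ with probability at most $(1+\eta)^n-1$.*

*Proof.* Proposition 2, applied to $g$ and to $-g$, gives
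$$\mathbb P\big[\max\nolimits_{B(c)} g\ge0\big]\le\mu\{g\ge0\},\qquad\mathbb P\big[\min\nolimits_{B(c)} g\le0\big]\le\mu\{g\le0\}.$$
At least one of the two events always holds, and both hold when $g$ has a zero in the box. Since $\mu\{g=0\}=0$, the probability that both hold is at most $\mu(\mathbb R^n)-1$. ∎

### 4.2 Complexity of SHAP-INTERVAL below the threshold

Applying Theorem 3 to the $n$ partial derivatives shows that $g$ is usually monotone in each variable when $\eta\ll n^{-2}$. Reaching $n^{-1}$ takes a different argument.

**Theorem 4.** *There is an errorless polynomial-time algorithm that, given a hyperrectangle $\mathcal I\subseteq[0,1]^n$ and an evaluation oracle on $[0,1]^n$ for a rational multilinear polynomial $g$, returns a minimizer and a maximizer of $g$ on $\mathcal I$ or answers "unknown". For every fixed $g$, on a $(\rho,\delta)$-region with $\eta\le1/8$, it returns a correct answer with probability at least $1-O(\lambda)-2^{-n}$, where*
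$$\lambda=n\eta\,\ln(1/\eta)\,\ln^2(2n).$$

The implied constant is absolute. The running time is polynomial in $n$ and in the bit lengths of $\mathcal I$ and of the oracle answers.

*Sketch of the proof.* We expand $g$ around its maximizing vertex and compare each coefficient of order $k\ge2$ with the geometric mean of the $k$ corresponding linear coefficients. By Proposition 2, this vertex is distributed almost like a random point. The Loomis–Whitney inequality then shows that the ratios are small in aggregate. Hence the linear terms dominate on every face through the vertex, and steepest ascent reaches it in $O(n^2\log n)$ steps. The domination condition involves exponentially many coefficients, but it can be tested by evaluating $g$ at suitably rescaled random points. See Appendix A.1. ∎

**Corollary 5.** *Let $\mathcal F$ be a class of classifiers whose SHAP scores under product distributions are computable in polynomial time, such as deterministic and decomposable circuits. Fix $\rho$ and $\gamma>1$. Then SHAP-INTERVAL for $\mathcal F$ has an errorless polynomial-time algorithm that, for every $M$, $e$ and $x$, succeeds with probability $1-n^{-\Omega(1)}$ on $(\rho,\delta)$-regions with $\delta\le n^{-\gamma+o(1)}$.*

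### 4.3 Complexity of SHAP-INTERVAL above the threshold

**Theorem 6.** *Fix $0<\gamma<1$, and let $\delta(n)=n^{-\gamma+o(1)}$ be rational and computable in time polynomial in $n$. Suppose that a randomized polynomial-time algorithm, for every OBDD $M$, entity $e$ and feature $x$, finds a maximizer of $\mathit{Shap}_{M,e,x}$ on the uniform region with probability at least $1/\mathrm{poly}(n)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Sketch of the proof.* The reduction cannot choose any feature probability, so it has to recover controllable variables from randomly placed intervals. We let a block of pairs of features compute $\prod(y+\omega y')$, where $\omega$ is a primitive cube root of unity. This product takes only seven values, so an OBDD can track it. Suppose the block is much longer than $1/\delta$. Then, on almost every region, the expectation of the product can be turned in any direction while its modulus stays nearly maximal. Each block thus simulates a free variable on the unit circle, and these variables encode MAX-CUT. See Appendix A.2. ∎

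### 4.4 Related problems

The SHAP interval answers the problems REGION-MAX-SHAP, REGION-MIN-SHAP, REGION-AMBIGUITY and REGION-IRRELEVANCY of [7]. FEATURE-DOMINANCE asks whether the minimum of $\mathit{Shap}_{M,e,x}-\mathit{Shap}_{M,e,y}$ is nonnegative, and this difference is multilinear. Hence Corollary 5 holds for all five problems.

The next result concerns the robustness question of [7]. It requires no tractability assumption.

**Theorem 7.** *Fix any classifier and entity, and draw a $(\rho,\delta)$-region. Let $\Delta=(1+\eta)^n-1$.*

1. *The sign of a given feature's score is constant on the region with probability at least $1-\Delta$. The same holds for the order ($<$, $=$ or $>$) of two given features. The entire ranking is constant with probability at least $1-\binom n2\Delta$.*
2. *For every odd $n$ there are a constant-width OBDD, an entity and a feature whose score takes both signs on the uniform region with probability at least $1-(1-\eta)^{n-1}$, for all $\eta\le1$.*

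*Proof.* For part 1, apply Theorem 3 to the scores and their differences. A polynomial that vanishes identically has constant sign.

For part 2, write $n=2k+1$ and take $D=\prod_{j=1}^k(y_j-y_j')$ in (1). The score is $\frac{p_x}{k+1}\prod_j(p_j-p_j')$. It takes both signs whenever $|c_j-c_j'|<2\delta$ for some $j$. Each pair independently fails this condition with probability $(1-\eta)^2$. ∎

When $n\to\infty$ and $n\eta\to0$, both bounds on the probability of a sign change are $(1+o(1))n\eta$.

**Corollary 8.** *Fix $\rho$ and $\beta>0$. Let the true probabilities $p_i^*$ be independent with $\rho$-smooth densities. Draw $m=\lceil n^\beta\rceil$ entities, and take the region around the sampled center with a rational $\delta$ between $\sqrt{2\ln(2n)/m}$ and twice this value. The region contains $p^*$ with probability $1-o(1)$. Moreover:*

1. *If $\beta>2$, then Corollary 5 applies. For any classifier, two given features have their true order throughout the region with probability $1-o(1)$.*
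2. *If $\beta<2$ and $p^*$ is uniform, then Theorem 6 applies. The score in Theorem 7(2) takes both signs with probability $1-o(1)$.*

*Proof.* Coverage follows from Hoeffding's inequality and a union bound. The rest follows from Proposition 1 and the preceding results, since $\delta=n^{-\beta/2+o(1)}$. ∎

## 5 Conclusions

On randomly placed regions of width polynomially below $1/n$, an exact SHAP interval costs polynomially many SHAP evaluations, and pairwise rankings are usually stable. Polynomially above $1/n$, there are OBDDs that are hard on almost every region.

**Other scores and dependent features.** Theorems 3 and 4 use only multilinearity. They therefore apply to Banzhaf scores and to real-valued models such as sums of regression trees. They also apply to interventional SHAP over a Bayesian network with binary variables, where $n$ counts the free entries of the probability tables. In each case Theorem 4 needs a procedure for evaluating a single score.

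**Limitations.** The classifier is fixed before the center is drawn, so our probability bounds do not cover a classifier fitted to that center. The algorithm remains errorless in that case. It succeeds with high probability, and we do not claim a complete algorithm with polynomial expected time. Finally, the lower bound uses OBDDs. The threshold for decision trees may lie at wider regions, and determining it remains open.

## A Appendix

### A.1 Complete proofs from Section 4.2

We first simplify the input. Variables whose intervals are single points are replaced by their values. Variables with $\partial_ig\equiv0$ are discarded. They can be identified with error at most $2^{-n-2}$ by evaluating $\partial_ig$ at a random point with $O(n)$-bit coordinates [14]. All indices below range over the remaining variables, of which there are at most $n$.

We may evaluate $g$ at any rational point, by interpolation along the line joining that point to the center of the unit cube.

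Let $\ell_i>0$ be the side lengths of the box. At a point $y$, put
$$w_i=\ell_i|\partial_ig(y)|,\qquad A_T=\ell^T|\partial_Tg(y)|.$$
The $w_i$ are all positive for almost every $y$. At such points, for $|T|=k\ge2$, define
$$\psi_T=\prod_{i\in T}\Big(\frac{A_T}{w_i}\Big)^{1/(k-1)},\qquad\Psi_k(y)=\sum_{|T|=k}\psi_T.$$

A *strict local maximum* is a vertex whose value exceeds those of all adjacent vertices. At such a vertex $y$, parametrize the box by $u\in[0,1]^n$, with $u=0$ corresponding to $y$. Then $g$ becomes
$$G(u)=g(y)-\sum_iw_iu_i+\sum_{k\ge2}P_k(u),\qquad P_k(u)=\sum_{|T|=k}\pm A_Tu^T.\tag{2}$$

We show that the $\Psi_k$ are usually small, that this makes steepest ascent succeed, and that it can be tested.

**Lemma 9.** *Let $\eta\le1$ and $0<\alpha<1$, and let $h$ be multilinear. For any fixed values of the coordinates outside $T$, with the convention $0/0=0$,*
$$\int\Big|\frac{\partial_Th}{h}\Big|^\alpha d\mu_T\le\Big(\frac{2\rho^\alpha}{1-\alpha}\Big)^{|T|}.$$

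*Proof.* Since $\mu_i$ has density at most $\rho$ and mass at most 2, every real $r$ satisfies
$$\int|t-r|^{-\alpha}d\mu_i(t)\le2\rho\int_0^{1/\rho}t^{-\alpha}dt=\frac{2\rho^\alpha}{1-\alpha}.$$
We use induction on $|T|$, the case $T=\emptyset$ being trivial. With the outside coordinates fixed, $\partial_Th$ is a constant, which we may assume nonzero. Pick $i\in T$. Almost everywhere we have $\partial_ih\ne0$ and $h=(y_i-r)\,\partial_ih$, where $r$ does not depend on $y_i$. Integrate over $y_i$, and apply the induction hypothesis to $\partial_ih$ and $T\setminus\{i\}$. ∎

**Lemma 10.** *Suppose that all $\ell_i=2\delta$, that $\eta\le1/8$, and that $n\eta\le1$. Let $\alpha=1-1/\ln(1/\eta)$ and $\kappa=2\mathrm e\,\eta\ln(1/\eta)$. Then, for every $k\ge2$,*
$$\int\Psi_k^\alpha\,d\mu\le\mathrm e\,\frac{(n\kappa)^k}{k!}.$$

*Proof.* Fix $T$ with $|T|=k$, and fix the coordinates outside $T$. We use the Loomis–Whitney inequality for product measures [6, 12]: if each $F_i\ge0$ does not depend on $y_i$, then
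$$\int\prod_{i\in T}F_i^{1/(k-1)}d\mu_T\le\prod_{i\in T}\Big(\int F_i\,d\mu_{T\setminus\{i\}}\Big)^{1/(k-1)}.$$
Take $F_i=(A_T/w_i)^\alpha$, which does not depend on $y_i$ because $g$ is multilinear. Lemma 9, applied to $\partial_ig$ and $T\setminus\{i\}$, gives
$$\int F_i\,d\mu_{T\setminus\{i\}}\le\Big(\frac{2\eta^\alpha}{1-\alpha}\Big)^{k-1}=\kappa^{k-1}.$$
Hence $\int\psi_T^\alpha\,d\mu_T\le\kappa^k$. Integrating over the other coordinates costs a factor of at most $(1+\eta)^n\le\mathrm e$. Finally, $\Psi_k^\alpha\le\sum_T\psi_T^\alpha$, and there are at most $n^k/k!$ sets $T$. ∎

**Lemma 11.** *Let $y$ be a strict local maximum with $\Psi_k(y)\le6^{-k}$ for all $k\ge2$. Then $y$ maximizes $g$ on the box. Steepest ascent from any vertex reaches $y$ within $n\lceil3n\ln(2n)\rceil$ steps.*

*Proof.* For a set $S$ of variables, write $w(S)=\sum_{i\in S}w_i$. Since $A_T=\psi_T^{(k-1)/k}(w^T)^{1/k}$, Hölder's inequality gives
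$$\sum_{T\subseteq S,\,|T|=k}A_T\le\Psi_k^{(k-1)/k}\Big(\sum_{T\subseteq S,\,|T|=k}w^T\Big)^{1/k}\le6^{1-k}\,w(S).$$
As $\sum_{k\ge2}k\,6^{1-k}=11/25$, it follows that
$$\sum_{T\subseteq S,\,|T|\ge2}|T|\,A_T\le\tfrac12w(S).\tag{3}$$

Let $H(S)=g(y)-G(\mathbf 1_S)$ be the loss at the vertex that differs from $y$ exactly on $S$. By (2) and (3),
$$\tfrac34w(S)\le H(S)\le\tfrac54w(S),\qquad\sum_{i\in S}\big(H(S)-H(S\setminus\{i\})\big)\ge\tfrac12w(S).$$
The lower bound on $H$ shows that $y$ is the unique best vertex. The other bounds show that each step of steepest ascent multiplies the loss by at most $1-\frac2{5n}$.

We finish with a variable-fixing argument as in [8]. Starting from $S\ne\emptyset$, after $\lceil3n\ln(2n)\rceil$ steps the loss is at most $H(S)/(2n)$. Every set $S'$ visited from then on satisfies
$$w(S')\le\frac{5}{6n}\,w(S)<\max_{i\in S}w_i.$$
So the heaviest element of $S$ never appears again. After at most $n$ such phases, the set is empty. ∎

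**Lemma 12.** *There is a number $K$ with $6\le K=O(\ln^2(2n))$, and a randomized polynomial-time test, with the following property. Given a strict local maximum $y$ and $2\le k\le n$, the test raises an alarm with probability at least $1/4$ if $\Psi_k(y)>6^{-k}$, and at most $1/9$ if $\Psi_k(y)\le(Kk)^{-k}$.*

*Proof.* Put $\tau=\lceil4\ln(2n)\rceil$ and $q=k/(k-1)$. For each $i$, draw independently:

- $z_i\in\{1,\dots,2n\}$, with $\mathbb P[z_i\ge t]=\min\{1,\tau/t\}$ for $t=1,\dots,2n$;
- $u_i$, uniform on the $2k$ odd integers of absolute value less than $2k$.

Let $K=576\,\mathbb Ez_1=O(\ln^2(2n))$. Let $r_i$ be the least number $2^j$, with $j\in\mathbb Z$, such that $w_ir_i^k\ge(6z_i)^{k-1}$. For $|T|=k$ we then have
$$6^k\psi_Tz^T\le(A_Tr^T)^q\le2^{kq}\,6^k\psi_Tz^T.\tag{4}$$
The test computes $V=P_k(r_1u_1,\dots,r_nu_n)$ and raises an alarm if $|V|\ge1$. The number $V$ is the coefficient of $t^k$ in $G(tr_1u_1,\dots,tr_nu_n)$, so it can be found by interpolation.

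*Small $\Psi_k$.* The monomials $u^T$ are orthogonal, and $q\le2$. Therefore
$$\mathbb E_u|V|^q\le(\mathbb E_uV^2)^{q/2}\le(2k)^{kq}\sum_T(A_Tr^T)^q.$$
Using (4) and $(4k)^q\le32k$, we get
$$\mathbb P[|V|\ge1]\le\mathbb E|V|^q\le(192\,k\,\mathbb Ez_1)^k\,\Psi_k\le3^{-k}\le\tfrac19.$$

*Large $\Psi_k$.* Consider at most $n$ nonnegative weights $v_i$ with sum $\Gamma>0$. Those with $v_i\ge\Gamma/(2n)$ have sum at least $\Gamma/2$. Each of them satisfies $v_iz_i\ge\Gamma$ with probability at least $\min\{1,\tau v_i/(2\Gamma)\}$. Hence
$$\mathbb P[\,v_iz_i\ge\Gamma\text{ for some }i\,]\ge1-\mathrm e^{-\tau/4}\ge1-\tfrac1{2n}.\tag{5}$$

We claim that, for any nonnegative weights $v_T$ on $j$-element sets with sum $\Gamma>0$, some $T$ satisfies $v_Tz^T\ge\Gamma$ with probability at least $(1-\frac1{2n})^j$. The case $j=0$ is trivial. For the inductive step, let $v_i$ be the total weight of the sets with least element $i$. Reveal $z_1,z_2,\dots$ until the first $i$ with $v_iz_i\ge\Gamma$. By (5), such an $i$ exists with probability at least $1-\frac1{2n}$. The later variables have not been revealed, so the induction hypothesis applies to the sets $T\setminus\{i\}$ with $\min T=i$. With conditional probability at least $(1-\frac1{2n})^{j-1}$, one of them satisfies $v_Tz^{T\setminus\{i\}}\ge v_i$, and then $v_Tz^T\ge\Gamma$. This proves the claim.

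By the claim and (4), with probability at least $1/2$ some $T$ has $A_Tr^T\ge1$. Fix $z$, this set $T$, and the $u_i$ outside $T$. Since $P_k$ is homogeneous, $V$ is a multilinear polynomial in $(u_i)_{i\in T}$ with top coefficient $\pm A_Tr^T$. Whenever $\partial_iV\neq0$, we can write $V=(u_i-a)\,\partial_iV$ with $a$ independent of $u_i$. At most one of the $2k$ values of $u_i$ has $|u_i-a|<1$. Removing the variables one at a time gives $|V|\ge1$ with probability at least $(1-\frac1{2k})^k\ge\frac12$. The alarm probability is thus at least $1/4$. ∎

**Proof of Theorem 4.** We describe maximization, and apply the same procedure to $-g$ for minimization.

1. Run steepest ascent from any vertex for at most $n\lceil3n\ln(2n)\rceil$ steps. If the final vertex $y$ is not a strict local maximum, answer "unknown".
2. For each $k=2,\dots,n$, run the test of Lemma 12 independently $Cn$ times, where $C$ is a large constant. If for some $k$ more than a sixth of the runs raise an alarm, answer "unknown".
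3. Otherwise return $y$.

By Hoeffding's inequality, step 2 passes a vertex with some $\Psi_k>6^{-k}$ with probability at most $2^{-n-2}$. Likewise, it rejects a vertex with all $\Psi_k\le(Kk)^{-k}$ with probability at most $2^{-n-2}$. By Lemma 11, the algorithm is errorless. It answers correctly with probability at least $1-2^{-n}$ whenever both $g$ and $-g$ have a strict local maximum satisfying
$$\Psi_k\le(Kk)^{-k}\quad\text{for all }k\ge2.\tag{6}$$

It remains to show that such a vertex exists with probability $1-O(\lambda)$. We may assume that $\lambda$ is below a small absolute constant, so that $n\eta\le1$. Let $c'$ be the rounded center. Then $\|c'-c\|_\infty\le\varepsilon$, where $\varepsilon=4^{-n}\delta^4$. The box $B(c')$ leaves the unit cube with probability at most $2n\rho(\delta+\varepsilon)=O(\lambda)$. It therefore suffices to treat the unclipped box $B(c')$.

By Lemma 10, Markov's inequality and $k^k/k!\le\mathrm e^k$,
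$$\mu\{y:\Psi_k(y)>(3Kk)^{-k}\text{ for some }k\ge2\}\le\mathrm e\sum_{k\ge2}(3\mathrm eKn\kappa)^k=O(\lambda^2).\tag{7}$$

To handle rounding, consider each nonzero polynomial $h=\partial_Tg$ and put
$$R_h(y)=\sum_{U\ne\emptyset}\varepsilon^{|U|}\,\big|\partial_Uh(y)/h(y)\big|.$$
Lemma 9 with $\alpha=1/2$ gives
$$\int R_h^{1/2}d\mu\le\mathrm e\big((1+4\sqrt{\rho\varepsilon})^n-1\big)=O(n\sqrt{\rho\varepsilon}).$$
There are at most $2^n$ such polynomials. So the set of points where some $h$ vanishes, or some $R_h$ exceeds $1/2$, has measure $O(n2^n\sqrt{\rho\varepsilon})=O(\lambda^2)$.

By Proposition 2, with probability $1-O(\lambda^2)$ the box $B(c)$ has a peak $y$ outside this set and outside the set in (7). Let $y'=y+c'-c$. Taylor's formula gives $|h(y')-h(y)|\le|h(y)|/2$ for every $h=\partial_Tg$. In particular, the first derivatives keep their nonzero signs, so $y'$ is a strict local maximum of $B(c')$. Each ratio $A_T/w_i$ grows by a factor of at most 3, so $\Psi_k(y')\le3^k\Psi_k(y)$. Thus $y'$ satisfies (6). ∎

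### A.2 Complete proofs from Section 4.3

For a complex polynomial $Q$, let $\|Q\|$ be the maximum of $|Q|$ when every variable has modulus 1. We need hardness over the torus in the following form.

**Lemma 13.** *Let $Q(\xi_1,\dots,\xi_N)=\sum_{j=1}^R\chi_j\,\xi^{T_j}$ be given as a list of multilinear monomials, with $\chi_j\in\{-1,0,1\}$ and $R$ a power of two. Approximating $\|Q\|$ within additive error $1/3$ is NP-hard.*

*Proof.* Let $(V,E)$ be a graph with $\nu$ vertices and maximum cut size $\mathrm{mc}$. Put $W=2\nu^3$ and
$$Q=W\sum_{v\in V}\big[t_v(1+z_vz_v')+t_v'(z_v+z_v')\big]+\sum_{uv\in E}t_{uv}(z_u-z_v).$$
Repeating monomials and adding zero terms brings $Q$ to the required form. The $t$-variables can align all the terms, so $\|Q\|$ is the maximum of
$$W\sum_v\big(|1+z_vz_v'|+|z_v+z_v'|\big)+\sum_{uv\in E}|z_u-z_v|.$$
Taking $z_v=z_v'\in\{\pm1\}$ shows that $\|Q\|\ge4W\nu+2\,\mathrm{mc}$.

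Conversely, let $z_v=\mathrm e^{\mathrm ia}$ and $z_v'=\mathrm e^{\mathrm ia'}$, and let $d_v\le\pi/2$ be the distance from $a$ to $\pi\mathbb Z$. One of $(a\pm a')/2$ is at distance at least $d_v/2$ from $\pi\mathbb Z$. Hence
$$|1+z_vz_v'|+|z_v+z_v'|=2\big|\cos\tfrac{a+a'}2\big|+2\big|\cos\tfrac{a-a'}2\big|\le2+2\cos\tfrac{d_v}2\le4-\tfrac15d_v^2.$$
Rounding $z_v$ to the nearer of $\pm1$ moves it by at most $d_v$. At a maximizing point we therefore get
$$\|Q\|\le4W\nu+2\,\mathrm{mc}+\sum_v\big(\nu d_v-\tfrac15Wd_v^2\big)\le4W\nu+2\,\mathrm{mc}+\tfrac58.$$
An approximation within $1/3$ thus determines $\mathrm{mc}$. ∎

**Proof of Theorem 6.** Let $Q$ be as in Lemma 13, with $R=2^r$. Put $\varepsilon=1/(500(N+1)R)$. The features are:

- the explained feature $x$;
- $r$ *selector groups* of $k$ features each;
- *blocks* $v=0,\dots,N$, each consisting of $k$ pairs $(y_{vl},y_{vl}')$.

Thus $n=1+k(r+2N+2)$. We take $k=(NR)^a$ for a large constant $a$ depending on $\gamma$. Because $0<\gamma<1$, all sufficiently large instances satisfy
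$$\delta\le\varepsilon\qquad\text{and}\qquad\varepsilon k\delta\ge8\pi.\tag{8}$$

*The classifier.* Let $\omega=\mathrm e^{2\pi\mathrm i/3}$ and $Z_v=\prod_l(y_{vl}+\omega y_{vl}')$. Since $1+\omega=\mathrm e^{\pi\mathrm i/3}$, each $Z_v$ is zero or a sixth root of unity. The parities of the selector groups encode an index $J\in[R]$. Define
$$D=\frac2{\sqrt3}\,\chi_J\,\operatorname{Im}\Big(\prod_{v\notin T_J}Z_v\prod_{v\in T_J}\overline{Z_v}\Big)\in\{-1,0,1\},$$
where the first product includes $v=0$. Let $M$ be the classifier associated with $D$ in (1), and let $e$ be the null entity.

An OBDD for $M$ reads $x$, then the selector groups, and then the pairs. It stores $x$, the parities, the running product and at most one pending bit. Its width is $O(R)$. Note that $M$ does not depend on the region.

*Typical regions.* Call a pair with centers $(c,c')$ *flat* if $c'\in[\frac12,\frac34]$ and $|c-c'/2|\le\varepsilon$. This has probability $\varepsilon/2$, up to an exponentially small rounding error. Call the region *typical* if:

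- each block has at least $\varepsilon k/4$ flat pairs; and
- each selector group has at least $k/4$ centers in $[\frac14,\frac34]$.

By (8), $\varepsilon k=n^{\Omega(1)}$. Chernoff's bound shows that the region is typical with probability $1-\exp(-n^{\Omega(1)})$. Fix a typical region $\mathcal I$.

*The SHAP polynomial.* Write
$$\zeta_v=\prod_l(p_{vl}+\omega p_{vl}')=|\zeta_v|\,\mathrm e^{\mathrm i\theta_v},\qquad d=k(N+1).$$
The blocks and the selector are independent, and $\mathbb E_{sp}Z_v=s^k\zeta_v$. Let $\pi_j(s)$ be the probability that $J=j$ under the parameters $sp$. Equation (1) gives
$$\mathit{Shap}_{M,e,x}(p)=\Lambda(p)\Big[\operatorname{Im}\big(\mathrm e^{\mathrm i(\theta_0+\dots+\theta_N)}Q(\mathrm e^{-2\mathrm i\theta_1},\dots,\mathrm e^{-2\mathrm i\theta_N})\big)+\mathrm{err}(p)\Big],\tag{9}$$
where
$$\Lambda(p)=\frac{2p_x\prod_v|\zeta_v|}{\sqrt3\,R\,(d+1)},\qquad|\mathrm{err}(p)|\le R(d+1)\int_0^1s^d\sum_j\Big|\pi_j(s)-\frac1R\Big|\,ds.$$

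The range $s\le1/2$ contributes at most $R\,2^{-d}$ to this bound. For $s\ge1/2$, each selector group has at least $k/4$ features with $sp_i\in[\frac1{10},\frac45]$. Its parity therefore has bias $\prod_i|1-2sp_i|\le(4/5)^{k/4}$. For large instances, it follows that throughout $\mathcal I$
$$|\mathrm{err}(p)|\le R\big(2^{-d}+r(4/5)^{k/4}\big)\le\tfrac18.$$

Let $\Lambda^*=\max_{\mathcal I}\Lambda$, which is positive. The function $|p+\omega p'|^2=p^2-pp'+p'^2$ is convex, so a vertex attaining $\Lambda^*$ can be found pair by pair. In particular, the rational number $(\Lambda^*)^2$ is computable in polynomial time.

*Turning a block.* Start at such a vertex. For a flat pair, write $p+\omega p'=X+\mathrm iY$, so that $X=p-p'/2$ and $Y=\frac{\sqrt3}2p'$. The two intervals of the pair are not clipped. By (8), throughout them we have $|X|\le3\varepsilon$ and $\frac13\le Y\le\frac7{10}$.

Now move $p$ to the other endpoint of its interval, keeping $p'$ fixed. We have
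$$\frac{d}{dp}\log(X+\mathrm iY)=\frac{X-\mathrm iY}{X^2+Y^2}.$$
Since $X^2+Y^2\le Y$, the argument turns monotonically through an angle of at least $2\delta$. For each unit of angle, the logarithm of the modulus changes by at most $\max|X|/Y\le9\varepsilon$.

In each block, at least $\varepsilon k/8$ flat pairs start with $p$ at the same end of its interval, all lower or all upper. These pairs turn $\zeta_v$ in the same direction. By (8), together they turn it through at least $\varepsilon k\delta/4\ge2\pi$. Moving them continuously one after another, we can therefore give $\theta_v$ any prescribed value modulo $2\pi$, while $|\zeta_v|$ stays at least $\mathrm e^{-18\pi\varepsilon}$ times its initial value.

*The maximum.* Choose $\theta_1,\dots,\theta_N$ so that $|Q|$ in (9) equals $\|Q\|$. Then choose $\theta_0$ so that the imaginary part in (9) equals $\|Q\|$. At the resulting point,
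$$\Lambda(p)\ge\mathrm e^{-18\pi\varepsilon(N+1)}\Lambda^*\ge\Big(1-\frac1{8R}\Big)\Lambda^*.$$
Since $\|Q\|\le R$, this and (9) give
$$\|Q\|-\tfrac14\ \le\ \frac1{\Lambda^*}\max_{\mathcal I}\mathit{Shap}_{M,e,x}\ \le\ \|Q\|+\tfrac18.\tag{10}$$

*The reduction.* Suppose the assumed algorithm succeeds with probability at least $n^{-b}$, for an integer $b$. Run it on $n^{b+1}$ independent uniform regions. With probability $1-o(1)$, all these regions are typical and at least one run returns a maximizer.

Discard any output that is not a point of its region. Evaluate the score at each remaining point, which takes polynomial time for OBDDs [3], and divide by the value $\Lambda^*$ of that region. By (10), the largest quotient is within $1/4$ of $\|Q\|$. Computing the quotients to accuracy $1/12$ solves the problem of Lemma 13 in randomized polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
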